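\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A Short Proof of the Scalar-Linear Capacity of Online PIR with Side Information, for Fresh Demands and $K/(M+1)=2^l$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
In single-server online private information retrieval (PIR), a user who secretly holds $M$ of a server's $K$ messages requests one message per round, and every request made so far must stay individually private. For $K/(M+1)=2^l$, Kazemi, Karimi, Heidarzadeh and Sprintson gave the scalar-linear per-round capacity as $C_1=(M+1)/K$ and $C_i=2^{i-1}(M+1)/(KM)$ for the later rounds $2\le i\le l+1$.

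We give a short, self-contained proof. The converse applies the chain rule for entropy in two opposite orders. The scheme downloads only sums and differences of messages, so it needs no condition on the field size. Like the original proof, ours takes the demands to be \emph{fresh}: the user never asks for a message that it can already decode. The original problem statement omits this condition, and we show by an example that the formula is false without it.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR)~\cite{chor} lets a user fetch one of $K$ stored messages while hiding which one it wants. With one server and perfect privacy, a user who starts with nothing must download all $K$ messages. Kadhe \emph{et al.}~\cite{kadhe} showed that the cost falls to $\lceil K/(M+1)\rceil$ if the user holds $M$ random messages whose indices the server does not know.

Kazemi, Karimi, Heidarzadeh and Sprintson~\cite{opir} asked what happens when the user keeps coming back. In their \emph{online PIR} (OPIR) problem, demands arrive one at a time, and each must remain hidden in all later rounds. Earlier answers can be reused, so later rounds can be cheaper. Their main theorem says that, when $K/(M+1)$ is a power of two, the optimal scalar-linear download is $K/(M+1)$ messages in round~1 and $KM/(2^{i-1}(M+1))$ messages in round $i\ge2$.

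\subsection{Main Contributions}

We give a simpler proof of both halves of this theorem.

The converse follows one quantity, the user's remaining uncertainty about the database. An optimal first round divides the messages into blocks. In each later round, privacy forces every message to be decodable from a block that did not determine it before. Applying the chain rule forwards and backwards then shows that the entropy of the database is at least halved. Equality forces the blocks to merge in pairs, so the same step applies again. This replaces the encoding matrices of~\cite{opir} and the count of how their rank is shared among all earlier rounds.

The scheme asks for the difference of two blocks, and decoding is subtraction. It needs neither the Cauchy matrices of~\cite{opir} nor the accompanying bound $q\ge K+Ml+1$ on the field size. Privacy follows from symmetry.

One point of the model needs care. The formulation in~\cite{opir} draws the demands independently, but the proofs there treat each demand as a message that the user has not yet decoded. We prove the theorem for such \emph{fresh} demands. It cannot be proved for independent demands, because it then fails for $K=24$ and $M=5$ (Proposition~\ref{prop}). This example is in the Appendix and plays no part in the proof of the theorem.

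\subsection{Related Work}

The only earlier proof we know of that covers rounds $i\ge2$ is that of~\cite{opir}, and we borrow two ideas from it. Our queries are its nested random partitions. Also, its Lemma~3 sorts the possible demands by whether their side information lies to the left or to the right, and keeps the larger class to bound a rank by $K/2$. Our Lemma~\ref{lem:half} starts from the same split. It uses both classes inside each block, which gives a bound that is tight in every round and identifies the case of equality.

The first round is the problem solved in~\cite{kadhe}. We use the Partition and Code scheme and the greedy converse argument of that paper. The block form of an optimal scalar-linear answer was derived in~\cite[Cor.~2]{lrc} from a structure theorem of Gopalan \emph{et al.}~\cite{gopalan} for locally recoverable codes. Forbes and Yekhanin~\cite{forbes} obtained such structure for non-linear codes from the tightness of a greedy procedure. Lemma~\ref{lem:first} is an argument of this kind. We prove it in full, and no cited result is used in our proofs.

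\section{Problem Formulation and Main Results}

Write $[K]=\{1,\dots,K\}$, and abbreviate $(W_1,\dots,W_i)$ to $W_{1:i}$, and likewise for other sequences. The server stores $X=(X_1,\dots,X_K)$. These messages are independent and uniform on $\F_{q^m}$, so each has entropy $L=m\log_2q$. For $T\subseteq[K]$ let $X_T=(X_w)_{w\in T}$. The user starts with $X_S$, where $S$ is a uniform $M$-subset of $[K]$, independent of $X$ and not given to the server.

In round $i$ the user learns a demand $W_i\in[K]$ and sends a discrete query $Q_i$. The query may be randomized and may depend on everything the user has seen, including $X_S$ and earlier answers. The server returns an answer $A_i$, which is a function of $Q_{1:i}$ and $X$. A protocol is \emph{scalar-linear} if each $A_i$ is a list of $\F_q$-linear combinations of the messages, with coefficients determined by $Q_{1:i}$. In every round $i$ we require the following.
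\begin{itemize}
\item \emph{Privacy:} $\Prob(W_j=w\mid Q_{1:i},X)=1/K$ for all $w\in[K]$ and $j\le i$.
\item \emph{Recoverability:} $X_{W_i}$ is a function of $S$, $W_{1:i}$, $X_S$, $Q_{1:i}$ and $A_{1:i}$.
\end{itemize}
The \emph{rate} in round $i$ is
\[
R_i=\min_{s,\,w_{1:i}}\frac{L}{H(A_i\mid S=s,\,W_{1:i}=w_{1:i})}.
\]
Here and below, only values of positive probability are considered. The scalar-linear \emph{per-round capacity} $C_i$ is the supremum of $R_i$ over scalar-linear protocols that attain $C_1,\dots,C_{i-1}$.

The demands are \emph{fresh} if, given $X$ and the past, $W_i$ is uniform on the indices of the messages that the user cannot yet decode. In particular, $W_1$ is uniform on $[K]\setminus S$. This is the setting in which the proofs of~\cite{opir} operate. Step~1 of its protocol for $i\ge2$ and its privacy calculation both place $W_i$ outside the part that the user has decoded. Its Lemma~1 likewise places the demand outside the part containing the side information.

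\begin{theorem}[cf.\ {\cite[Thm.~1]{opir}}]\label{thm:main}
Let $M\ge1$ and $K/(M+1)=2^l$ with $l\ge1$, and let the demands be fresh. For every $q$ and $m$, the scalar-linear per-round capacity is
\begin{equation}\label{eq:cap}
C_i=\begin{cases}
\dfrac{M+1}{K}, & i=1,\\[2ex]
\dfrac{2^{i-1}(M+1)}{KM}, & 2\le i\le l+1.
\end{cases}
\end{equation}
\end{theorem}

The proof shows that an optimal protocol leaves the user with the whole database after round $l+1$, so there are no further rounds. Throughout, we put
\[
n_i=\frac{K}{2^{i-1}(M+1)},\qquad D_1=n_1,\qquad D_i=n_iM\ \ (i\ge2).
\]
Then \eqref{eq:cap} reads $C_i=1/D_i$.

\begin{proposition}\label{prop}
Suppose instead that, given $S$, the demands are independent and uniform on $[K]\setminus S$. Then downloading $D_i$ symbols in each round $i\le l+1$ still suffices, but \eqref{eq:cap} is false for $K=24$ and $M=5$.
\end{proposition}

\section{Converse Proof}\label{sec:conv}

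\begin{theorem}\label{thm:conv}
In the setting of Theorem~\ref{thm:main}, let $1\le i\le l+1$. If a scalar-linear protocol has $1/R_j=D_j$ for all $j<i$, then $1/R_i\ge D_i$.
\end{theorem}

We first fix notation. Given what the user has seen, $X$ is uniform on the databases that agree with $X_S$ and with the answers received, since all of these produce that view with the same probability. They are the solutions of a linear system whose coefficients depend only on $S$ and the queries. The entropy of a linear function on this solution set does not depend on the right-hand side of the system. So we may compute the user's entropies as if $S$ and the queries had been fixed in advance.

For fixed queries and uniform $X$, define
\[
h_i(T\mid T')=H(X_T\mid X_{T'},A_{1:i})/L,
\]
and let $h_i(T)=h_i(T\mid\emptyset)$. Say that $T'$ \emph{determines} $T$ in round $i$ if $h_i(T\mid T')=0$. Two sets are \emph{equivalent} if each determines the other. Both relations are transitive and persist in later rounds. By recoverability and freshness,
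\begin{equation}\label{eq:fresh}
S\text{ determines }W_i\text{ in round }i\text{ but not in round }i-1.
\end{equation}

The user's remaining uncertainty is $u_i=h_i([K]\mid S)$. It is a function of $S$ and $Q_{1:i}$, and $u_0=K-M$. Since conditioning does not increase entropy,
\begin{align}
1/R_i&\ge H(A_i\mid S,W_{1:i},X_S,Q_{1:i},A_{1:i-1})/L\notag\\
&=\E[u_{i-1}]-\E[u_i].\label{eq:rate}
\end{align}
It remains to bound $u_i$ from above.

\begin{lemma}\label{lem:first}
We always have $u_1\le K-M-n_1=(n_1-1)M$. If equality always holds, then each value of $Q_1$ gives a partition of $[K]$ into $n_1$ \emph{blocks} of size $M+1$ such that $S\cup\{W_1\}$ is a block, and any $M$ indices of a block determine that block.
\end{lemma}

\begin{proof}
Fix $Q_1$. A \emph{chain} is a sequence $(w_1,s_1),\dots,(w_t,s_t)$ of possible values of $(W_1,S)$ in which each $w_k$ lies outside the earlier sets $s_j\cup\{w_j\}$, $j<k$. By privacy, every index is a possible demand. Hence any chain can be extended until its sets cover $[K]$, and then $t\ge n_1$. The $K-t$ indices other than $w_1,\dots,w_t$ include $s_1$, and by~\eqref{eq:fresh} they determine $w_1,\dots,w_t$ in turn. Therefore $h_1([K]\mid s_1)\le K-M-t$, which gives the bound.

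If equality always holds, no chain has more than $n_1$ terms. The sets of any chain with $n_1$ terms therefore cover $[K]$, and so partition it. Fix one such chain and call its sets blocks. Given a possible pair $(w,s)$, delete the term whose block contains $w$ and append $(w,s)$. This is again a chain with $n_1$ terms, so $s\cup\{w\}$ is the deleted block. Since every $w$ occurs in some possible pair, each index is determined by the rest of its block.
\end{proof}

From now on, blocks are as in Lemma~\ref{lem:first}. In particular, $h_i(B)\le M$ for every block $B$ and every $i\ge1$.

\begin{lemma}\label{lem:half}
Fix $Q_{1:i}$ and write $h=h_i$. Let $B_1,\dots,B_N$ be blocks such that each index in each $B_j$ is determined by some $B_k$ with $k\ne j$. Then $\eta=h(B_1\cup\dots\cup B_N)$ satisfies
\[
2\eta\le\sum_{j=1}^Nh(B_j)\le NM.
\]
If $2\eta=NM$, then each $B_j$ is equivalent to some $B_k$ with $k\ne j$.
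\end{lemma}

\begin{proof}
For each $w\in B_j$, choose a block $f(w)\ne B_j$ in the list that determines $w$. Put the blocks in any order. Let $F_j$ be the set of $w\in B_j$ for which $f(w)$ comes before $B_j$, and let $G_j=B_j\setminus F_j$. The blocks before $B_j$ determine $F_j$, and those after it determine $G_j$. The chain rule, applied in this order and in its reverse, gives
\[
\eta\le\sum_jh(G_j\mid F_j),\qquad \eta\le\sum_jh(F_j\mid G_j).
\]
Adding these proves the bound, because
\begin{equation}\label{eq:block}
h(G_j\mid F_j)+h(F_j\mid G_j)\le h(B_j)\le M.
\end{equation}

If $2\eta=NM$, then both inequalities in~\eqref{eq:block} are tight for every $j$ and every order. Suppose that $f$ takes two values on $B_j$, and choose an order with $B_j$ between them. Then $F_j$ and $G_j$ are both non-empty. As any $M$ indices determine the block, the left side of~\eqref{eq:block} is at most $(|G_j|-1)+(|F_j|-1)=M-1$, a contradiction. So a single block $B_k$ determines all of $B_j$. Finally, $h(B_k\mid B_j)=h(B_k)-h(B_j)=0$.
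\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We use induction on $i$ and prove the following statement along with the bound.
\begin{quote}
$(*)$ If $i\le l$ and $1/R_j=D_j$ for all $j\le i$, then $\E[u_i]=(n_i-1)M$, and for each value of $Q_{1:i}$ the blocks fall into $n_i$ \emph{groups} of equal size, with the blocks in each group equivalent in round $i$.
\end{quote}
For $i=1$, both claims follow from~\eqref{eq:rate} and Lemma~\ref{lem:first}, with one block in each group.

Let $i\ge2$ and $N=n_{i-1}=2n_i$. Fix $Q_{1:i}$, and pick blocks $B_1,\dots,B_N$, one from each group of round $i-1$. Any possible value of $S$ is equivalent to its own block, and hence to some $B_k$, already in round $i-1$. Let $w\in B_j$. By privacy, $w$ is a possible value of $W_i$. So by~\eqref{eq:fresh}, some $B_k$ determines $w$ in round $i$ but not in round $i-1$, and this forces $k\ne j$. Thus Lemma~\ref{lem:half} applies. Here $\eta=h_i([K])$, since $B_1,\dots,B_N$ determine all blocks.

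By the privacy of $W_1$, the block $S\cup\{W_1\}$ is equally likely to lie in each of the $N$ groups. Since $u_i=\eta-h_i(S)$, Lemma~\ref{lem:half} gives
\begin{align}
\E[u_i\mid Q_{1:i}]&=\eta-\frac1N\sum_{j=1}^Nh_i(B_j)\notag\\
&\le\Bigl(1-\frac2N\Bigr)\eta\le(n_i-1)M.\label{eq:step}
\end{align}
Now~\eqref{eq:rate} yields $1/R_i\ge(N-1)M-(n_i-1)M=D_i$.

Suppose that $1/R_i=D_i$ and $i\le l$. Then~\eqref{eq:step} is tight for each value of $Q_{1:i}$. Since $N>2$, we get $\eta=NM/2$. By Lemma~\ref{lem:half}, each equivalence class of blocks in round $i$ contains at least two of the $N$ groups. Each class contributes at most $M$ to $\eta$, so there are at least $N/2$ classes. Hence each class consists of exactly two groups, which proves~$(*)$.
\end{proof}

\begin{remark}
Linearity was used only to treat $S$ and the queries as fixed in advance. That step is automatic if $S$, the demands and the queries are jointly independent of $X$. Theorem~\ref{thm:conv} therefore also holds for non-linear protocols with this independence.
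\end{remark}

\section{Achievability Scheme}\label{sec:ach}

For a set $B$ of $M+1$ indices, let $Y_B$ be the vector of its messages in increasing order of index. All partitions and pairings below are sent as unordered sets.

\medskip
\noindent\textbf{Round $i=1$:}

\emph{Step 1:} The user sends a partition of $[K]$ into blocks of size $M+1$, chosen uniformly among those in which $S\cup\{W_1\}$ is a block. Each block forms a group by itself.

\emph{Step 2:} For each block $B$, the server returns the sum of the entries of $Y_B$.

\medskip
\noindent\textbf{Round $2\le i\le l+1$:}

\emph{Step 1:} The user pairs its \emph{own} group, the one containing $S$, with the group containing $W_i$. It pairs the other groups uniformly at random and sends the pairing. Each pair merges into one group, which leaves $n_i$ groups.

\emph{Step 2:} For each pair, the server picks by a fixed rule a block $B$ from one member and a block $B'$ from the other. It returns the first $M$ entries of $Y_B-Y_{B'}$.

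\begin{lemma}\label{lem:ach}
For fresh demands, this protocol is well defined, satisfies recoverability and privacy, and downloads $D_i$ symbols of $\F_{q^m}$ in round $i$.
\end{lemma}

\begin{proof}
The download is $n_1$ symbols in round~1 and $n_iM$ symbols in round $i\ge2$.

We show by induction that after each round the user can decode exactly the messages of its own group. The last entry of a difference $Y_B-Y_{B'}$ follows from its first $M$ entries and the two block sums. So the answers reveal $Y_B-Y_{B'}$ for any two blocks in the same group. The user knows its own block from round~1, and hence knows its whole group. On the other hand, adding one vector with zero sum to $Y_B$ for all blocks $B$ of another group changes neither $X_S$ nor any answer. Since $M\ge1$, this vector can be non-zero in any given position, so no other message is decodable. This proves recoverability. It also shows that the next demand is uniform outside the user's group, as Step~1 requires.

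The rules that generate $S$, the demands and the queries thus involve neither $X$ nor the names of the indices. So $(W_j,Q_{1:i})$ is independent of $X$, and its law is invariant under permutations of $[K]$. A value of $Q_{1:i}$ arranges the equal-sized blocks as the leaves of $n_i$ complete binary trees of equal depth. The permutations that preserve this value can take any index to any other. Hence $\Prob(W_j=w\mid Q_{1:i},X)$ does not depend on $w$.
\end{proof}

Lemma~\ref{lem:ach} gives $1/R_i\le D_i$ in every round. Together with Theorem~\ref{thm:conv}, this proves Theorem~\ref{thm:main} by induction on $i$.

\begin{example}
Take the instance used in~\cite{opir}: $K=12$, $M=2$, $S=\{2,3\}$ and demands $1,4,7$. With blocks of consecutive indices, the answers are
\begin{align*}
A_1:\quad&X_1+X_2+X_3,\quad X_4+X_5+X_6,\\
&X_7+X_8+X_9,\quad X_{10}+X_{11}+X_{12};\\
A_2:\quad&X_1-X_4,\ \ X_2-X_5,\ \ X_7-X_{10},\ \ X_8-X_{11};\\
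A_3:\quad&X_1-X_7,\ \ X_2-X_8.
\end{align*}
After these rounds the user knows the first $3$, $6$ and $12$ messages, respectively. The messages may be single bits.
\end{example}

\appendix[Proof of Proposition~\ref{prop}]

With independent demands, $W_i$ may lie in the user's own group. In that case, let the user pair all groups uniformly at random. The decoding and symmetry arguments of Lemma~\ref{lem:ach} still apply, which proves the first claim.

Now let $K=24$ and $M=5$, so that $(D_1,D_2,D_3)=(4,10,5)$. We run the protocol just described for two rounds and then give a third round that downloads only four symbols. If \eqref{eq:cap} held for $i=1,2$, this would show that $C_3\ge1/4>1/D_3$.

After round~2 there are two groups, each made of two blocks of size six. Call the two indices in the same position of the two blocks of a group a \emph{column}. The difference of the two messages in a column is known, so either one yields the other. Let $B'$ be the block of the user's group that does not contain $S$.

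The query $Q_3$ marks two of the six columns in each group. The marking is uniform subject to two rules:
\begin{itemize}
\item if $W_3\in B'$, the column of $W_3$ is marked;
\item if $W_3$ lies in the other group, its column is unmarked.
\end{itemize}
The only remaining case is $W_3=W_1$, where there is no constraint. The server matches the four unmarked columns of one group with those of the other by a fixed rule. For each matched pair it returns the difference of two messages, one from each column. The user knows its own group, so it can now decode every unmarked column. In particular it obtains $X_{W_3}$.

For privacy, note that the demands and queries are independent of $X$. Condition on $Z=(S,W_{1:2},Q_{1:2})$. Then $W_3$ is uniform on $19$ indices. There are $\binom62^2=225$ markings, and a given column is marked in one third of them. So for each marking $\mu$,
\[
\Prob(W_3=w,\,Q_3=\mu\mid Z)=\frac{c(w)}{19\cdot225},
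\]
where
\[
c(w)=\begin{cases}
1,& w=W_1,\\
3,& w\in B'\text{ and $w$ is marked},\\
3/2,& w\text{ is in the other group and unmarked},\\
0,&\text{otherwise}.
\end{cases}
\]
These weights sum to $1+2\cdot3+8\cdot\frac32=19$. Hence $Q_3$ is uniform and independent of $Z$, so $W_1$ and $W_2$ remain uniform given $Q_{1:3}$. It also follows that $\Prob(W_3=w\mid Z,Q_3=\mu)=c(w)/19$.

Finally, fix $Q_{1:3}$ and an index $w$. Since $W_1$ is uniform, the events that $w=W_1$, that $w\in B'$, and that $w$ lies in the other group have probabilities $\frac1{24}$, $\frac14$ and $\frac12$. Because $3\cdot\frac14=\frac32\cdot\frac12$, marked and unmarked indices alike satisfy
\[
\Prob(W_3=w\mid Q_{1:3})=\frac1{19}\Bigl(\frac1{24}+\frac34\Bigr)=\frac1{24}.
\]
So the third round is private. \qed

\end{document}
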